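\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}
\usepackage{algorithm}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\newcommand{\ginc}{\gamma_{\textnormal{inc}}}
\newcommand{\gdec}{\gamma_{\textnormal{dec}}}
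\newcommand{\Flow}{F_{\textnormal{low}}}

\begin{document}

\title{\bfseries A telescoping proof of trust-region complexity\\ with unbounded model Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the worst-case complexity theorem of Dao, Phan and Roberts for a nonsmooth trust-region method whose model Hessians may grow with the iteration counter. A single Lyapunov function decreases by a prescribed amount at every iteration, successful or not, and the theorem follows by summation. This replaces the counting argument, going back to Powell, on which the existing proof rests. No assumption is added. We also correct one factor in the printed bound, and show by example that a correction is necessary.
\end{abstract}

\section{Introduction}

This paper concerns the number of iterations that a trust-region method needs on the problem
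\begin{align}
    \min_{x\in\RR^d} F(x) := f(x)+h(x), \label{eq_problem}
\end{align}
in which $f$ has a Lipschitz gradient and $h$ is convex, but may be nonsmooth and take the value $+\infty$. The method models the curvature of $f$ by matrices $H_k$. Quasi-Newton updates do not guarantee that these stay bounded, so one allows $\|H_k\|=O(k^t)$ with $t\in[0,1]$. Dao, Phan and Roberts \cite[Theorem~3.14]{DPR25} give explicit bounds on the number of iterations needed to reach an $\epsilon$-stationary point. The bounds are of order $\epsilon^{-2/(1-t)}$ for $t<1$, and exponential in $\epsilon^{-2}$ for $t=1$.

The difficulty lies in the unsuccessful iterations. They do not reduce $F$, yet they let the Hessians grow, which makes later successful iterations less productive. Hence the timing of the successful iterations matters, and not only their number. We account for it with a weighted logarithm of the trust-region radius.

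\subsection{Existing Works}

For $h\equiv0$, Powell \cite{Pow84} proved convergence under linear growth of $\|H_k\|$. Toint \cite{Toi88} treated convex constraints, and Baraldi and Kouri \cite{BK23} treated \eqref{eq_problem}. Leconte and Orban \cite{LO23} obtained complexity bounds when the growth is governed by the number of successful iterations. For growth governed by the iteration counter, the bounds in the smooth case are due to Diouane, Habiboullah and Orban \cite{DHO24}, who confirmed a prediction of Powell \cite{Pow10}. Their analysis is carried over to \eqref{eq_problem} in \cite{DPR25}, and these two papers are the closest to the present one.

The proof in \cite{DPR25} is a quantitative form of the argument of \cite{Pow84}. The iterations are divided into two classes, according to whether the proportion of successes so far is high or low. A sum over the first class is compared with a sum over the successful iterations, and a sum over the second with a geometric series. The wait for the first success is estimated separately. Powell's lemma remains the tool for unbounded Hessians in recent work; see \cite[Lemma~3.3]{RB26}.

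We borrow two other ideas. The first is to telescope the logarithm of the radius, which is the usual way to count unsuccessful iterations when the Hessians are bounded \cite[Lemma~2.3.1]{CGT22}. The second is to combine the objective and the radius in a Lyapunov function, as is done for stochastic trust-region methods using the square of the radius \cite{BCMS19}; see also \cite[Section~7]{RB26}. To our knowledge, the weighted logarithm used below has not been applied to this problem before.

\subsection{Contributions}

The main contribution is the descent inequality of Lemma~\ref{lem_descent}, whose proof takes one derivative and a look at the two possible outcomes of an iteration. Of the eight lemmas used in \cite{DPR25}, we retain the content of the three classical one-step estimates (Lemmas~3.5--3.7 there), proved here together as Lemma~\ref{lem_floor}, and a comparison of a sum with an integral. The two classes of iterations, the comparison lemma quoted from \cite{DHO24}, the geometric series, and the analysis of the first success (Lemmas~3.9, 3.10, 3.12 and 3.13 there) are no longer needed. The only outside result we use is the Taylor estimate \eqref{eq_taylor}.

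Theorem~\ref{thm_main} contains \cite[Theorem~3.14]{DPR25}, with the same constants $c_2$ and $c_3$, once a factor that is miscopied there from a preceding lemma has been restored. The uncorrected formula also follows when $t=1$, and when $0<t<1$ and $\epsilon$ is small. It cannot be proved in general, since it is false for $t=0$ (Example~\ref{ex_counter}). The orders of complexity are unaffected.

\subsection{Organization and Notation}

Section~\ref{sec_prelim} fixes the stationarity measure. Section~\ref{sec_complexity} states the algorithm and contains the whole proof. Section~\ref{sec_constants} compares the result with the formula printed in \cite{DPR25}, whose numbering we take from the arXiv version of January 2025.

We write $\NN=\{0,1,2,\dots\}$ and set $0^0=1$. Vectors carry the Euclidean norm and matrices the induced norm.

\section{Preliminaries} \label{sec_prelim}

Let $h\colon\RR^d\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $\dom h$ be the set where it is finite. For $\gamma>0$, the proximity operator and the stationarity measure for \eqref{eq_problem} are
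\begin{align*}
    \prox_{\gamma h}(x) := \argmin_{z\in\RR^d}\Big(h(z)+\frac{\|z-x\|^2}{2\gamma}\Big),
    \qquad
    \pi(x,\gamma) := \frac{\|\prox_{\gamma h}(x-\gamma\nabla f(x))-x\|}{\gamma}.
\end{align*}
When $\nabla f$ has Lipschitz constant $L_{\nabla f}$, integration along a segment gives, for all $x,p\in\RR^d$,
\begin{align}
    f(x+p)\leq f(x)+\nabla f(x)^\top p+\tfrac12 L_{\nabla f}\|p\|^2. \label{eq_taylor}
\end{align}

\section{Trust-Region Algorithm and Worst-Case Complexity} \label{sec_complexity}

The algorithm and the three assumptions in this section are those of \cite{DPR25}.

\begin{assumption} \label{ass_problem}
The function $f\colon\RR^d\to\RR$ has an $L_{\nabla f}$-Lipschitz gradient, $h$ is proper, lower semicontinuous and convex, and $F\geq\Flow$ for some $\Flow\in\RR$.
\end{assumption}

\subsection{Main Algorithm}

Given an iterate $x_k$ and a symmetric matrix $H_k$, Algorithm~\ref{alg_tr} works with the model
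\begin{align}
    m_k(p) := f(x_k)+\nabla f(x_k)^\top p+\tfrac12 p^\top H_kp+h(x_k+p). \label{eq_model}
\end{align}
We fix $\gamma_{\max}>0$ and abbreviate $\pi_k:=\pi(x_k,\gamma_{\max})$. If $\pi_k=0$, then $x_k$ is stationary and the algorithm is understood to stop.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $x_0\in\dom h$, $\Delta_0>0$, $0<\gdec<1<\ginc$ and $\eta\in(0,1)$.
\For{$k=0,1,2,\dots$}
    \State Choose $H_k$ and a step $p_k$ with $\|p_k\|\leq\Delta_k$, subject to Assumptions~\ref{ass_hessian} and \ref{ass_decrease}.
    \State Compute $\rho_k:=[F(x_k)-F(x_k+p_k)]/[m_k(0)-m_k(p_k)]$.
    \If{$\rho_k\geq\eta$}
        \State $x_{k+1}=x_k+p_k$ and $\Delta_{k+1}=\ginc\Delta_k$. \Comment{successful}
    \Else
        \State $x_{k+1}=x_k$ and $\Delta_{k+1}=\gdec\Delta_k$. \Comment{unsuccessful}
    \EndIf
\EndFor
\end{algorithmic}
\caption{Trust-region method for \eqref{eq_problem}.}
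\label{alg_tr}
\end{algorithm}

\begin{assumption} \label{ass_hessian}
For some $\mu>0$ and $t\in[0,1]$, we have $\max_{j\leq k}\|H_j\|\leq\mu(1+k^t)$ at every iteration $k$.
\end{assumption}

\begin{assumption} \label{ass_decrease}
For some $\kappa_p>0$, every step achieves
\begin{align*}
    m_k(0)-m_k(p_k)\geq\kappa_p\pi_k\min\Big\{\Delta_k,\frac{\pi_k}{1+\|H_k\|}\Big\}.
\end{align*}
\end{assumption}

In particular, all iterates and trial points lie in $\dom h$.

\subsection{Worst-Case Complexity}

Let $k_\epsilon\in\NN\cup\{\infty\}$ be the first index with $\pi_k<\epsilon$. It equals $0$ when $\epsilon>\pi_0$, so from now on we take $0<\epsilon\leq\pi_0$. As in \cite{DPR25}, put
\begin{align*}
    c_1:=\tfrac12\max\{L_{\nabla f},1\},\qquad
    a_{\min}:=\min\Big\{\frac{\Delta_0(1+\|H_0\|)}{\pi_0},\ \gdec,\ \frac{\gdec\kappa_p(1-\eta)}{c_1}\Big\},
\end{align*}
and define
\begin{align*}
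    r_k:=1+\mu(1+k^t),\qquad \delta_k:=\frac{a_{\min}\epsilon}{r_k}.
\end{align*}
Then $r_k\geq1+\|H_k\|$, and $\delta_k$ is non-increasing. The first lemma is the classical lower bound on the radius \cite{Pow84,DHO24,DPR25}.

\begin{lemma} \label{lem_floor}
Under Assumptions~\ref{ass_problem}--\ref{ass_decrease}, we have $\Delta_0\geq\delta_0$ and, for all $k<k_\epsilon$,
\begin{align*}
    \Delta_{k+1}\geq\delta_k \qquad\text{and}\qquad m_k(0)-m_k(p_k)\geq\kappa_p\epsilon\delta_k.
\end{align*}
\end{lemma}
\begin{proof}
The first entry of $a_{\min}$ gives $\Delta_0\geq\delta_0$. For $k<k_\epsilon$, Assumption~\ref{ass_decrease} yields
\begin{align}
    m_k(0)-m_k(p_k)\geq\kappa_p\epsilon\min\{\Delta_k,\epsilon/r_k\}. \label{eq_pred}
\end{align}
If iteration $k$ is unsuccessful, then $m_k(0)=F(x_k)$ and \eqref{eq_taylor} give
\begin{align*}
    (1-\eta)[m_k(0)-m_k(p_k)]<F(x_k+p_k)-m_k(p_k)\leq\tfrac12(L_{\nabla f}+\|H_k\|)\Delta_k^2\leq c_1r_k\Delta_k^2.
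\end{align*}
By \eqref{eq_pred}, either $\Delta_k>\epsilon/r_k$ or $\Delta_k>\kappa_p(1-\eta)\epsilon/(c_1r_k)$, and in both cases $\Delta_{k+1}=\gdec\Delta_k\geq\delta_k$. If iteration $k$ is successful, then $\Delta_{k+1}\geq\Delta_k$. So $\Delta_k\geq\delta_k$ always implies $\Delta_{k+1}\geq\delta_k\geq\delta_{k+1}$, and the radius bound follows by induction. Since $a_{\min}<1$, the minimum in \eqref{eq_pred} is then at least $\delta_k$.
\end{proof}

Now let $b:=1/\gdec$, and fix any real numbers $\tau$ and $\xi$ such that
\begin{align}
    \tau\geq1+\log_b\ginc \qquad\text{and}\qquad \xi\geq\frac{1}{1-\gdec}. \label{eq_tau_xi}
\end{align}
Our Lyapunov function is
\begin{align*}
    V_k:=\frac{\tau[F(x_k)-\Flow]}{\eta\kappa_p\epsilon}+\psi(\delta_k,\Delta_k),
    \qquad\text{where}\quad
    \psi(\delta,\Delta):=\delta\Big(\xi+\log_b\frac{\Delta}{\delta}\Big).
\end{align*}
The logarithm counts the contractions that separate the radius from its lower bound, and each is given the weight $\delta_k$. The term $\xi\delta$ ensures that lowering the bound costs nothing:
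\begin{align}
    \delta\mapsto\psi(\delta,\Delta)\ \text{ is non-decreasing on } (0,\Delta]. \label{eq_monotone}
\end{align}
Indeed, the derivative is $\xi-1/\log b+\log_b(\Delta/\delta)$, and $\log b\geq1-\gdec\geq1/\xi$.

\begin{lemma} \label{lem_descent}
Under Assumptions~\ref{ass_problem}--\ref{ass_decrease}, we have $V_{k+1}\leq V_k-\delta_k$ for all $k<k_\epsilon$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem_floor} gives $\delta_{k+1}\leq\delta_k\leq\Delta_{k+1}$, so by \eqref{eq_monotone},
\begin{align*}
    \psi(\delta_{k+1},\Delta_{k+1})\leq\psi(\delta_k,\Delta_{k+1})=\psi(\delta_k,\Delta_k)+\delta_k\log_b\frac{\Delta_{k+1}}{\Delta_k}.
\end{align*}
At an unsuccessful iteration, the last term is $-\delta_k$ and $F$ is unchanged. At a successful one, the last term is at most $(\tau-1)\delta_k$, while $F$ falls by at least $\eta\kappa_p\epsilon\delta_k$ by Lemma~\ref{lem_floor}, so the first term of $V_k$ falls by at least $\tau\delta_k$.
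\end{proof}

It remains to sum this inequality.

\begin{theorem} \label{thm_main}
Let Assumptions~\ref{ass_problem}--\ref{ass_decrease} hold, let $\tau,\xi$ satisfy \eqref{eq_tau_xi}, and let $0<\epsilon\leq\pi_0$. Set
\begin{align*}
    c_2:=\frac{\tau[F(x_0)-\Flow]}{\eta\kappa_pa_{\min}},\qquad
    c_3:=\frac{\Delta_0\xi}{a_{\min}},\qquad
    C_\epsilon:=c_2\epsilon^{-2}+c_3\epsilon^{-1}.
\end{align*}
Then $k_\epsilon$ is finite and
\begin{align}
    \sum_{k=0}^{k_\epsilon}\frac1{r_k}\leq C_\epsilon. \label{eq_sum}
\end{align}
Consequently, for every $n\in\NN$ and every $\Lambda\geq\Lambda_n:=\sup_{k\geq n}r_k/(k+1)^t$,
\begin{align}
    k_\epsilon\leq
    \begin{cases}
        \big[(1-t)\Lambda C_\epsilon+(n+1)^{1-t}\big]^{1/(1-t)}-2, & \text{if } 0\leq t<1,\\[3pt]
        (n+1)\exp(\Lambda C_\epsilon)-2, & \text{if } t=1.
    \end{cases} \label{eq_main}
\end{align}
\end{theorem}
\begin{proof}
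Let $K\in\NN$ with $K\leq k_\epsilon$. Since $\Delta_K\geq\delta_K$ and $\xi\geq1$, we have $V_K\geq\delta_K$. Also, $\psi(\delta_0,\Delta_0)\leq\psi(\Delta_0,\Delta_0)=\xi\Delta_0$ by \eqref{eq_monotone}. Lemma~\ref{lem_descent} therefore gives
\begin{align*}
    a_{\min}\epsilon\sum_{k=0}^{K}\frac1{r_k}=\sum_{k=0}^{K}\delta_k\leq V_0\leq\frac{\tau[F(x_0)-\Flow]}{\eta\kappa_p\epsilon}+\xi\Delta_0=a_{\min}\epsilon\,C_\epsilon.
\end{align*}
The series $\sum_k1/r_k$ diverges because $t\leq1$, so $k_\epsilon$ is finite and \eqref{eq_sum} holds. For $k\geq n$ and $s\in[k+1,k+2]$ we have $s^{-t}\leq\Lambda/r_k$, whence
\begin{align*}
    \int_{n+1}^{k_\epsilon+2}s^{-t}\,ds\leq\Lambda C_\epsilon.
\end{align*}
(If $n>k_\epsilon$, the integral is non-positive.) Evaluating it gives \eqref{eq_main}.
\end{proof}

Since $k^t\leq(k+1)^t$, the factor $\Lambda_n$ obeys
\begin{align}
    \Lambda_n\leq\mu+\frac{1+\mu}{(n+1)^t}. \label{eq_Lambda}
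\end{align}
The rates of \cite[Corollary~3.15]{DPR25} follow, without the logarithmic factor stated there for $t=1$.

\begin{corollary}
In the setting of Theorem~\ref{thm_main}, we have $k_\epsilon=O(\epsilon^{-2/(1-t)})$ for $0\leq t<1$. For $t=1$, we have $k_\epsilon\leq\exp(c\epsilon^{-2})$ with $c:=(1+2\mu)(c_2+c_3\pi_0)$.
\end{corollary}
\begin{proof}
Take $n=0$ and $\Lambda=1+2\mu$ in \eqref{eq_main}, and note that $\Lambda C_\epsilon\leq c\epsilon^{-2}$.
\end{proof}

\begin{remark}
The bound on the partial sums of $1/r_k$ used only that $r_k$ is non-decreasing and $r_k\geq1+\|H_k\|$. Thus $k_\epsilon$ is finite for every $\epsilon>0$ whenever $\sum_k(1+\max_{j\leq k}\|H_j\|)^{-1}=\infty$. For Algorithm~\ref{alg_tr}, this recovers the global convergence result of \cite{Pow84,BK23}.
\end{remark}

\section{Comparison of Constants} \label{sec_constants}

In \cite{DPR25}, $\tau$ is a positive integer with $q:=(\ginc\gdec^{\tau-1})^{1/\tau}<1$, and $\xi=\sum_{k\in\NN}q^k=1/(1-q)$. These values satisfy \eqref{eq_tau_xi}, because $\gdec<q<1$. We use them throughout this section, so $c_2$ and $c_3$ are exactly the constants of \cite{DPR25} (where $\kappa_p$ is written $\kappa$ in $c_2$).

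Let $k_0$ be the first successful iteration. It exists because $\pi_{k_\epsilon}<\pi_0$, and it does not depend on $\epsilon$. The bound printed in \cite[Theorem~3.14]{DPR25} is \eqref{eq_main} with $n=k_0$ and with $\Lambda$ equal to the first of the two factors
\begin{align*}
    \widehat\Lambda:=\frac{1+\mu(1+k_0^t)}{1+k_0^t},\qquad
    \overline\Lambda:=\frac{1+\mu(1+(k_0+1)^t)}{(k_0+1)^t}.
\end{align*}
It is derived there from \cite[Lemma~3.8]{DPR25}, but that lemma supplies the second factor. Both versions can be compared with Theorem~\ref{thm_main}.

\begin{proposition} \label{prop_compare}
In the setting of Theorem~\ref{thm_main}, the bound \eqref{eq_main} holds with $n=k_0$ and
\begin{enumerate}
    \item with $\Lambda=\overline\Lambda$, for all $t\in[0,1]$;
    \item with $\Lambda=2^{1-t}\widehat\Lambda$, for all $t\in[0,1]$, and so with $\Lambda=\widehat\Lambda$ when $t=1$;
    \item with $\Lambda=\widehat\Lambda$, when $0<t<1$ and $\epsilon$ is sufficiently small.
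\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq_Lambda}, $\Lambda_{k_0}\leq\overline\Lambda$.

(ii) For $k\geq k_0$ we have $r_k\leq\widehat\Lambda(1+k^t)\leq2^{1-t}\widehat\Lambda(k+1)^t$, by concavity of $s\mapsto s^t$. Hence $\Lambda_{k_0}\leq2^{1-t}\widehat\Lambda$.

(iii) Since $t>0$ and $\widehat\Lambda>\mu$, \eqref{eq_Lambda} provides an $n$, depending only on $\mu$, $t$ and $k_0$, with $\Lambda_n<\widehat\Lambda$. As $C_\epsilon\to\infty$ when $\epsilon\to0$, we have $(1-t)\Lambda_nC_\epsilon+(n+1)^{1-t}\leq(1-t)\widehat\Lambda C_\epsilon$ for all small $\epsilon$. Now apply \eqref{eq_main} with this $n$ and $\Lambda=\Lambda_n$.
\end{proof}

Part (i) is \cite[Theorem~3.14]{DPR25} with the factor restored. The next example shows that the uncorrected statement fails.

\begin{example} \label{ex_counter}
Let $d=1$, let $f(x)=x$, and let $h$ be the indicator function of $[0,\infty)$. Take $\Flow=0$ and $L_{\nabla f}=\gamma_{\max}=1$, so that $c_1=1/2$ and $\pi_k=\min\{1,x_k\}$. Start from an integer $x_0=N\geq14$, with
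\begin{align*}
    \epsilon=1,\quad \gdec=\tfrac12,\quad \ginc=2,\quad \tau=3,\quad \eta=\tfrac{19}{20},\quad \Delta_0=\tfrac1{90}.
\end{align*}
Choose $H_0=-10$, $H_k=-20$ for $k\geq1$, and $p_k=-\min\{\Delta_k,x_k\}$. Assumption~\ref{ass_hessian} holds with $\mu=10$ and any $t\in[0,1]$. Assumption~\ref{ass_decrease} holds with $\kappa_p=1$, since $m_k(0)-m_k(p_k)\geq\min\{\Delta_k,x_k\}$.

While $x_k\geq1$, we have $p_k=-\Delta_k$ and $\rho_k=(1+|H_k|\Delta_k/2)^{-1}$. Thus $\rho_0=18/19<\eta$. Afterwards the radius alternates between $1/180$, where $\rho_k=18/19<\eta$, and $1/360$, where $\rho_k=36/37>\eta$. Hence $k_0=2$ and $x_{2j+1}=N-j/360$ until the iterate drops below $1$, which gives
\begin{align*}
    k_\epsilon=720N-717.
\end{align*}
On the other hand, $a_{\min}=1/20$ and $\xi=(1-2^{-1/3})^{-1}<5$, so $c_2=1200N/19$ and $c_3<10/9$. For $t=0$ we have $\widehat\Lambda=21/2$, and the printed bound equals
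\begin{align*}
    \tfrac{21}{2}(c_2+c_3)+1<664N+13<k_\epsilon.
\end{align*}
That bound is continuous in $t$ at $0$, so the same run also violates it for all sufficiently small $t>0$.
\end{example}

\section{Conclusion and Future Work}

The complexity of Algorithm~\ref{alg_tr} under unbounded Hessian growth follows from the classical lower bound on the radius and the single inequality $V_{k+1}\leq V_k-\delta_k$. Because this inequality involves only two consecutive iterations, it is natural to ask whether it has a counterpart in conditional expectation for methods with random models.

\end{document}
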